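# Committing Bandits: The Price of a Hard Deadline

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a decision maker who experiments with $K$ arms and then commits to one decision for the rest of a horizon $T$. If she may choose when to commit, keeping the error probability below $1/T$ on all instances takes at least $(1-o(1))T^*(\nu)\ln T$ periods on average, where $T^*(\nu)$ is the characteristic time of the instance $\nu$. We ask how much longer a deadline fixed in advance must be.

We show that a factor of $4+o(1)$ suffices for *every* decision problem with a single correct decision, provided the rewards take finitely many values and their distributions are otherwise unrestricted. Finitely many contexts with a known distribution are allowed. The algorithm knows the deadline and the horizon but nothing about the instance; it is not computationally efficient. The factor cannot be reduced below $8/3$.

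For committing to the unique best of $K$ Bernoulli arms, the optimal factor is exactly $1$. It is attained by KL-UCB with the most played arm, with regret asymptotically no larger than the Lai–Robbins bound.

## 1 Introduction

Many experiments end on a date that the experimenter does not control. A product has a release date, and a recommendation policy must be frozen before the shopping season. The choice made on that date then stays in force for a long time, so even a small probability of error is expensive.

Bui, Johari and Mannor [5] introduced *committing bandits* to model such problems. The decision maker experiments for $N$ of $T$ periods and then commits. Under a *soft* deadline she chooses $N$, and they show that $N=\Theta(\ln T)$ is the right choice. Under a *hard* deadline $N$ is imposed, and they give a family of UCB policies that trade cumulative regret against simple regret. They also propose a contextual version as future work. Their analysis leaves a basic question open: how long must a hard deadline be for commitment to be as safe as under a soft one?

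The soft deadline benchmark goes back to Chernoff [7]. Error probability $\delta$ on all instances requires about $T^*(\nu)\ln(1/\delta)$ samples on average, and for the best arm problem this is attainable [12].

For a fixed number of samples, comparisons with instance-wise benchmarks are largely negative. An algorithm that aims for the best error exponent on all instances loses a factor of order $\ln K$ for the best arm [6], and a factor of $K$ for some other decisions [8]; see also [13]. On the positive side:

- Komiyama, Jang and Honda [15] determine minimax best arm exponents within a factor of two, in terms of a one-shot game.
- Balagopalan et al. [2] convert sequential algorithms into fixed-budget ones at a logarithmic cost. They start from a *high-probability* bound on the stopping time, which can be of order $K$ times larger than $T^*(\nu)\ln(1/\delta)$ (Remark 1).
- For the best arm, UCB with a constant exploration level matches the sum of inverse squared gaps up to a numerical factor [1].
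- Zhang and Ying [21] attain the Lai–Robbins regret with a deadline of order $\ln T$, set from a known lower bound on the gaps.

A committing bandit knows both $N$ and $T$. It therefore knows which error probability it needs, namely about $1/T$, and it can abandon instances that are too hard for its deadline. We show that this is enough to make $T^*$ govern hard deadlines as well, even though sequential and fixed-sample error exponents involve Kullback–Leibler divergences in opposite directions.

We obtain two main results. The first (Section 3) covers arbitrary decisions, for unrestricted reward distributions on a finite set and finitely many contexts with a known distribution. A deadline of $(4+o(1))T^*(\nu)\ln T$ suffices. The decision may be the best policy in any class, a set of top arms, a Pareto set, or the best move in a game tree. Under a continuity condition the result extends to all distributions on $[0,1]$. We show that the best universal constant lies in $[8/3,4]$, but we do not determine it.

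The second result (Section 4) concerns the Bernoulli model of [5] with a unique best arm. There a deadline of $(1+o(1))T^*(\theta)\ln T$ suffices, and the constant $1$ cannot be improved uniformly over instances. The algorithm need not know the deadline, and its regret is asymptotically at most the Lai–Robbins bound.

## 2 The committing bandit problem

There are $K$ arms, a finite set $\mathcal X$ of contexts, and a set $\mathcal Y$ of $s\ge2$ possible rewards. In each period a context $x$ is drawn independently from a known distribution $\omega$. The decision maker sees $x$, pulls an arm $i$, and observes a reward drawn from $\nu_{xi}$.

An *instance* is any array $\nu=(\nu_{xi})$ of distributions on $\mathcal Y$. The problem is specified by an arbitrary function $a$ that assigns a correct decision $a(\nu)$ to every instance. The algorithm commits to a decision $J$, and *errs* if $J\ne a(\nu)$.

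Each period of experimentation has a cost in $[0,1]$, determined by the instance, context and arm. Each later period costs $0$ if $J=a(\nu)$, and an amount in $[0,1]$ otherwise. The *total regret* is the expected total cost.

The model of [5] has a single context and Bernoulli arms with means $\theta_i$. The decision $a(\theta)$ is the best arm (the set of best arms in case of a tie). Under a hard deadline, a pull of arm $i$ costs $\Delta_i=\theta^*-\theta_i$, where $\theta^*=\max_j\theta_j$. Total regret is $T$ times the average regret used in [5].

For nonnegative vectors $F,P$ on $\mathcal Y$, let
$$D(F\|P)=\sum_y\Big(F(y)\ln\frac{F(y)}{P(y)}-F(y)+P(y)\Big)\ \ge 0 .$$
For distributions this is the Kullback–Leibler divergence. We write $d(\cdot,\cdot)$ for its Bernoulli version. An *allocation* $w$ gives a distribution $w(\cdot|x)$ on arms for each context. Define
$$D_w(\nu,\lambda)=\sum_{x,i}\omega(x)w(i|x)D(\nu_{xi}\|\lambda_{xi}),\qquad 
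\Gamma(\nu)=\frac1{T^*(\nu)}=\sup_w\inf_{\lambda:\,a(\lambda)\ne a(\nu)}D_w(\nu,\lambda).$$

### 2.1 Committing bandit regimes

**Soft deadline.** The algorithm knows $T$ and commits at a stopping time $\tau$ of its choice.

**Hard deadline.** The algorithm knows $N$ and $T$, and must commit by time $N$.

### 2.2 Known lower bounds

**Result 1** (Change of measure [14, 12]). *Fix an algorithm, an instance $\nu$, and a stopping time $\tau$ with $\mathbb E_\nu\tau<\infty$. There is an allocation $w$ such that, for every instance $\lambda$ and every event $E$ determined by time $\tau$,*
$$\mathbb E_\nu[\tau]\,D_w(\nu,\lambda)\ \ge\ d\big(\mathbb P_\nu(E),\mathbb P_\lambda(E)\big)\ \ge\ \mathbb P_\nu(E)\ln\frac1{\mathbb P_\lambda(E)}-\ln 2 .$$

For the contextual form, treat each pair $(x,i)$ as an arm. By Wald's identity, context $x$ occurs $\omega(x)\mathbb E_\nu\tau$ times on average. Result 1 implies that a soft deadline algorithm with error at most $1/T$ on every instance has $\mathbb E_\nu\tau\ge(1-o(1))T^*(\nu)\ln T$.

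**Result 2** (Cumulative regret [16]). *Suppose an algorithm has total regret at most $T^{o(1)}$ on every $\theta\in(0,1)^K$ with a unique best arm. Then on each such instance its total regret is at least*
$$(1-o(1))\sum_{i:\Delta_i>0}\frac{\Delta_i}{d(\theta_i,\theta^*)}\,\ln T .$$

All new results are proved in the supplementary material after the references.

## 3 Hard deadline, arbitrary decisions

We begin by showing that a hard deadline has a price in general.

**Theorem 1.** *For every $\kappa<8/3$ there is a problem with Bernoulli arms, one context and three decisions, together with constants $c>0$ and $\beta<1$, such that the following holds for all large $T$. Every algorithm with deadline $N\le\kappa c\ln T$ errs with probability at least $T^{-\beta}$ on some instance with $T^*\le c$.*

The price is nevertheless bounded by a universal constant. Put
$$S=sK|\mathcal X|,\qquad B=\ln(esN).$$
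The *grid* is the set of instances in which every probability is a positive multiple of $1/(sN)$.

---

**Algorithm 1** Paired Likelihood Experimentation (PLE)

---

**Input:** $N\ge2$ and $\delta,\varepsilon\in(0,1)$.

**Initialization:** Set
$$\eta=\frac{\varepsilon}{B^2},\qquad \rho=\frac{4\big(\ln(4/\delta)+2SB^3/\varepsilon\big)}{(1-\varepsilon)N}.$$
Let $\mathcal C$ be the set of grid instances $q$ with $\Gamma(q)\ge\rho$. Let $\mathcal P$ be the set of ordered pairs $(q,q')\in\mathcal C^2$ with $a(q)\ne a(q')$. If $\mathcal P$ is empty, commit to the common decision of $\mathcal C$ (to any decision if $\mathcal C$ is empty).

**For** $t=0,\dots,N-1$:

1. Let $\ell_t(q)$ be the likelihood of the first $t$ rewards under $q$. Define a distribution on $\mathcal P$ by $\pi_t(q,q')\propto(\ell_t(q)\ell_t(q'))^{\eta/2}$, and let $\mu_t$ be its marginal.
2. Observe the context $x$, and pull the first arm $i$ that minimizes $\sum_y\prod_{q}q_{xi}(y)^{\mu_t(q)}$.

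**Commit** to $a(\hat q)$, where $\hat q$ maximizes $\ell_N$ over $\mathcal C$.

---

**Theorem 2.** *For every problem of Section 2, **PLE** errs with probability at most $\delta$ on every instance $\nu$ such that*
$$N\ \ge\ 1+\frac{4\,T^*(\nu)}{1-\varepsilon}\Big(\ln\frac1\delta+\frac{3SB^3}{\varepsilon}\Big).\tag{1}$$
*In particular, with $\delta=1/T$ and $\varepsilon=N^{-1/2}$, its error on a fixed $\nu$ is at most $1/T$ for all large $T$ whenever $\liminf N/\ln T>4T^*(\nu)$.*

The key step is an exchange property of the divergence (Lemma 2). For any $F$ and any distributions $P,Q$ with full support, some mixture $R$ of $P$ and $Q$ satisfies
$$D(P\|R)\le D(F\|Q)\quad\text{and}\quad D(Q\|R)\le D(F\|P).$$
The mixture plays the role of the fourth vertex $P+Q-F$ of a parallelogram. As a consequence, given two instances with different decisions and any reward frequencies $F$, the optimal sequential allocation of at least one instance gathers evidence against the other. Weighting pairs of instances keeps every decision at mass at most one half, so some arm is always informative.

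This symmetry argument resembles Yannakakis's halving argument [20]. The tempered likelihoods follow ideas from Gallager [10] and from coding with feedback [3, 17]. For fixed-length controlled testing with finitely many hypotheses, see [18].

The finiteness of the reward set can be removed.

**Corollary 1.** *Suppose instead that instances are arrays of arbitrary distributions on $[0,1]$. There is a hard deadline algorithm whose error is at most $1/T$ for all large $T$ on each $\nu$ such that $\{\lambda:a(\lambda)=a(\nu)\}$ is weakly open and $\liminf N/\ln T>4T^*(\nu)$.*

Theorem 2 also transfers regret guarantees from soft deadlines to hard ones.

**Corollary 2.** *In the setting of Section 2, take any soft deadline algorithm with error at most $1/T$ on every instance, and let $N=O(\ln T)$. There is an algorithm with hard deadline $N$ that has the following property. If $\nu$ and $t>0$ satisfy $\mathbb P_\nu(\tau>t\ln T)\to0$ and $\liminf N/\ln T>5t$, then its total regret on $\nu$ exceeds that of the soft deadline algorithm by at most $o(\ln T)$.*

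**Remark 1.** Abandoning hard instances is essential, as an example adapted from [8] shows. Let the decision be whether some Bernoulli arm has mean above $1/2$. Let $\theta^0$ have all means $1/4$, and let $\theta^j$ raise arm $j$ to $3/4$. Then $T^*(\theta^j)\le8$.

Suppose an algorithm errs with probability at most $1/2$ on $\theta^0$ and at most $\delta$ on every $\theta^j$. Apply the change of measure to the arm least sampled under $\theta^0$. This gives $N\ge K\ln(1/(4\delta))/\ln3$.

Now take a sequential procedure with error at most $\delta\le1/2$ on all instances. Truncating it and answering "no" shows that the $(1-\delta)$-quantile of its stopping time is at least $K\ln(1/(8\delta))/\ln 3$ on some $\theta^j$.

## 4 Hard deadline, best arm

We now turn to the Bernoulli model of [5]. Here the price of a hard deadline can be determined exactly.

**Theorem 3.** *For every $K\ge2$ and $\kappa<1$ there are $c>0$, $\beta<1$, and two instances with unique best arms and $T^*\le c$, such that the following holds for all large $T$. Every algorithm with deadline $N\le\kappa c\ln T$ errs with probability at least $T^{-\beta}$ on one of them, and so has total regret $\Omega(T^{1-\beta})$ there.*

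The matching algorithm combines two known components: the KL-UCB index [11], with a constant exploration level as in [1, 21], and the most played arm (MPA) recommendation [4]. Let $x_i(m)$ be the average of the first $m$ rewards of arm $i$, and let $T_i(n)$ be its number of pulls up to time $n$.

---

**Algorithm 2** KL-UCB($L$)–MPA

---

**Input:** an exploration level $L$.

Pull each arm once. In each later period $t$ up to the deadline, pull an arm maximizing $u_i(T_i(t-1))$, where
$$u_i(m)=\max\{u\in[x_i(m),1]:\ m\,d(x_i(m),u)\le L\}.$$

**Commit** to the most played arm. Break ties in favor of the arm that reached that count first.

---

**Theorem 4.** *Let $\theta\in(0,1)^K$ have a unique best arm, and let $T\ge3$ and $L\ge2$. With probability at least $1-(4L^2\ln T)^Ke^{2-L}$, Algorithm 2 selects the best arm simultaneously for all deadlines $N$ with*
$$K+T^*(\theta)\,L<N\le T .$$
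*For $L=\ln T+(3K+1)\ln\ln T$, the failure probability is $o(1/T)$, and for any deadline in this range the total regret is at most*
$$(1+o(1))\sum_{i:\Delta_i>0}\frac{\Delta_i}{d(\theta_i,\theta^*)}\,\ln T .$$

To first order, then, the *average* duration of an optimal sequential experiment is enough as a *deterministic* deadline. Because the guarantee is simultaneous in $N$, the deadline may also be unannounced or random within the stated range.

If $N/\ln T\to\infty$, every instance with a unique best arm is eventually covered, and the regret is optimal by Result 2. If $N=\Theta(\ln T)$, we claim only the upper bound on regret.

This contrasts with the soft deadline regime. There, an algorithm that has error at most $1/T$ on all instances and attains the Lai–Robbins regret must experiment for more than any constant multiple of $\ln T$ periods on average [19]. Algorithm 2 escapes this because it never has to certify its choice.

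## 5 Extensions and future directions

Several questions remain. First, the best universal constant is only located in $[8/3,4]$, and it would be useful to know which problems share the constant $1$ of Section 4. Second, **PLE** enumerates a grid of size exponential in $S$, so efficient versions for particular policy classes are needed. Finally, the proof of Theorem 2 modifies each $\nu_{xi}$ separately and uses the known context distribution. It does not cover models that constrain the arms jointly, or an unknown context distribution.

# Supplementary material

## A Divergence inequalities

Let $P,Q$ be distributions on $\mathcal Y$ with full support. For $\alpha\in[0,1]$ put
$$R_\alpha=\alpha P+(1-\alpha)Q,\qquad I_\alpha=\alpha D(P\|R_\alpha)+(1-\alpha)D(Q\|R_\alpha).$$

**Lemma 1.** *For $\alpha\in(0,1)$ and every nonnegative vector $F$,*

*(a) $I_\alpha\le(1-\alpha)D(F\|P)+\alpha D(F\|Q)$;*

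*(b) $I_\alpha\le\frac12D(F\|P)+\frac12D(F\|Q)$.*

Note the exchanged weights in (a). Part (b) follows from the two-point logarithmic Sobolev inequality [9]; we include a direct proof.

*Proof.* With $G=P^{1-\alpha}Q^\alpha$,
$$(1-\alpha)D(F\|P)+\alpha D(F\|Q)=D(F\|G)+1-\sum_yG(y)\ \ge\ 1-\sum_yG(y).\tag{2}$$
We have $I_\alpha=\sum_yj(P(y),Q(y))$, where
$$j(u,v)=\alpha u\ln\frac um+(1-\alpha)v\ln\frac vm,\qquad m=\alpha u+(1-\alpha)v .$$

(a) By (2) it suffices to show that $j(u,v)\le(1-\alpha)u+\alpha v-u^{1-\alpha}v^\alpha$. By homogeneity take $v=1$, and let $f(u)$ be the right side minus the left side. Since $\partial_uj=\alpha\ln(u/m)$, we have $f(1)=f'(1)=0$ and
$$f''(u)=\frac{\alpha(1-\alpha)}u\Big(u^{-\alpha}-\frac1m\Big).$$
This is nonnegative because $m\ge u^\alpha$. Hence $f\ge0$.

(b) By (2) with exponent $1/2$, it suffices to show that $j(u,v)\le\frac12(\sqrt u-\sqrt v)^2$ for every $\alpha$. By homogeneity and symmetry take $v=1$ and $u=t^2$ with $t\ge1$. Both sides vanish at $t=1$.

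We use $2\ln z\le z-1/z$ at $z=t/\sqrt m\ge1$, and the Cauchy–Schwarz bound $m\ge\alpha(1-\alpha)(t+1)^2$. These give
$$\frac{d}{dt}j(t^2,1)=4\alpha t\ln\frac t{\sqrt m}\le\frac{2\alpha(1-\alpha)(t^2-1)}{\sqrt m}\le2\sqrt{\alpha(1-\alpha)}\,(t-1)\le t-1 .$$
Integrating from $1$ to $t$ proves the claim. ∎

**Lemma 2** (Exchange). *For every nonnegative vector $F$ there is $\alpha\in[0,1]$ with $D(P\|R_\alpha)\le D(F\|Q)$ and $D(Q\|R_\alpha)\le D(F\|P)$.*

*Proof.* Each inequality holds on a closed subset of $[0,1]$. The first set contains $1$ and the second contains $0$. By Lemma 1(a), the two inequalities cannot both fail at any $\alpha\in(0,1)$. Two nonempty closed sets that cover $[0,1]$ must intersect. ∎

## B Proof of Theorem 2

**Lemma 3.** *Let $\mu$ be a distribution on $\mathcal C$ that gives each decision mass at most $1/2$. Put $G_{xi}(y)=\prod_qq_{xi}(y)^{\mu(q)}$ and $V_{xi}=1-\sum_yG_{xi}(y)$. Then*
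$$\sum_x\omega(x)\max_iV_{xi}\ \ge\ \rho/4 .$$

*Proof.* Since $\ln G_{xi}=\mathbb E_\mu\ln q_{xi}$, we have
$$\mathbb E_{q\sim\mu}D(G_{xi}\|q_{xi})=V_{xi}.\tag{3}$$
Fix $0<\rho'<\rho$. For each $q\in\mathcal C$ choose an allocation $w(q)$ such that $D_{w(q)}(q,\lambda)\ge\rho'$ whenever $a(\lambda)\ne a(q)$.

Let $q,q'\in\mathcal C$ have different decisions. Apply Lemma 2 to each $(x,i)$ with $F=G_{xi}$. This yields an instance $\lambda$ with
$$D(q_{xi}\|\lambda_{xi})\le D(G_{xi}\|q'_{xi}),\qquad D(q'_{xi}\|\lambda_{xi})\le D(G_{xi}\|q_{xi})\qquad\text{for all }x,i.$$
The decision $a(\lambda)$ differs from at least one of $a(q)$ and $a(q')$. Therefore
$$D_{w(q)}(G,q')+D_{w(q')}(G,q)\ \ge\ D_{w(q)}(q,\lambda)+D_{w(q')}(q',\lambda)\ \ge\ \rho'.\tag{4}$$

Now draw $q$ and $q'$ independently from $\mu$. Their decisions differ with probability at least $1/2$, and the left side of (4) is always nonnegative. Take expectations and use (3), with $\bar w=\mathbb E_\mu w(q)$:
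$$2\sum_{x,i}\omega(x)\bar w(i|x)V_{xi}\ \ge\ \rho'/2 .$$
Letting $\rho'\uparrow\rho$ completes the proof. ∎

**Lemma 4.** *On every $q\in\mathcal C$, **PLE** errs with probability at most $\delta/4$.*

*Proof.* This is clear if $\mathcal P$ is empty. Otherwise define
$$\Phi_t=\Big(\sum_{(q,q')\in\mathcal P}(\ell_t(q)\ell_t(q'))^{\eta/2}\Big)^{1/\eta}.$$
The grid has at most $(sN)^S\le e^{BS}$ elements, so $\Phi_0\le e^{2SB^3/\varepsilon}$.

The distribution $\pi_t$ is symmetric, and the two members of a pair never share a decision. Hence $\mu_t$ gives each decision mass at most $1/2$, and Lemma 3 applies to it. In the notation of that lemma, **PLE** pulls an arm maximizing $V_{xi}$.

*One step.* Fix the history up to time $t$, a context $x$, the arm $i$ pulled, and a reward $y$. Write $G=G_{xi}(y)$ and $g=\sqrt{q_{xi}(y)q'_{xi}(y)}$, and let $\mathbb E$ denote expectation over $(q,q')\sim\pi_t$. Then
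$$\Phi_{t+1}=\Phi_t\,M_x(y),\qquad M_x(y)=(\mathbb Eg^\eta)^{1/\eta}.$$
The variable $Y=\ln(g/G)$ has mean zero and lies in an interval of length $B$. In particular $Y\ge-B$. By Jensen's inequality and Hoeffding's lemma,
$$r:=\ln\frac{M_x(y)}G=\frac1\eta\ln\mathbb Ee^{\eta Y}\in[0,\eta B^2/8]\subset[0,1].$$

Let $\varphi(z)=e^z-1-z$. For $z\ge-B$ we have
$$\varphi(\eta z)\le\eta^2(1+B/2)\varphi(z).$$
For $z\ge0$ this follows from the power series. For $z\le0$ it follows from $z^2/(2+|z|)\le\varphi(z)\le z^2/2$. Consequently
$$r\le\eta^{-1}\mathbb E\varphi(\eta Y)\le\eta(1+B/2)\,(\mathbb Eg/G-1).$$
Since $e^r\le1+2r$ on $[0,1]$ and $2+B\le B^2$, we obtain
$$M_x(y)\le G+\varepsilon(\mathbb Eg-G).$$

By Cauchy–Schwarz $\sum_y\mathbb Eg\le1$, so $\sum_yM_x(y)\le1-(1-\varepsilon)\max_iV_{xi}$. Lemma 3 now gives
$$\sum_x\omega(x)\sum_yM_x(y)\le e^{-(1-\varepsilon)\rho/4}.\tag{5}$$

*Summing over histories.* The algorithm is deterministic. Under $q$, a history $(x_1,y_1,\dots,x_N,y_N)$ has probability $\ell_N(q)\prod_t\omega(x_t)$. If the algorithm errs on this history, then $(q,\hat q)\in\mathcal P$ and
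$$\ell_N(q)\le\sqrt{\ell_N(q)\ell_N(\hat q)}\le\Phi_N .$$
Applying (5) $N$ times, the error probability is at most
$$\sum_{\text{histories}}\Phi_N\prod_t\omega(x_t)\le\exp\Big(\frac{2SB^3}\varepsilon-\frac{(1-\varepsilon)N\rho}4\Big)=\frac\delta4 .\qquad∎$$

*Proof of Theorem 2.* Let $\nu$ satisfy (1). Since $4\ln4+B\le4SB^3$, condition (1) implies
$$(N-1)\Gamma(\nu)\ge N\rho+B.\tag{6}$$

For each $(x,i)$, the positive integers $\lfloor s(N-1)\nu_{xi}(y)\rfloor+1$ sum over $y$ to at most $sN$. Increase them until their sum is $sN$, and divide by $sN$. This gives a grid instance $q$ with $q\ge(1-1/N)\nu$ in every coordinate.

We show that $q\in\mathcal C$ and $a(q)=a(\nu)$. For every $w$,
$$D_w(\nu,q)\le\ln\frac N{N-1}\le\frac1{N-1}<\Gamma(\nu),$$
so $a(q)=a(\nu)$. Next write $q_{xi}=(1-\frac1N)\nu_{xi}+\frac1NR$ with $R$ a distribution. Bounding $q_{xi}$ below by each of its two parts inside the logarithm gives, for every $\lambda$,
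$$D(q_{xi}\|\lambda_{xi})\ge\Big(1-\frac1N\Big)D(\nu_{xi}\|\lambda_{xi})+\frac1ND(R\|\lambda_{xi})-h(1/N).$$
Here $h$ is the binary entropy, and $h(1/N)\le\ln(eN)/N\le B/N$. Thus $\Gamma(q)\ge(1-1/N)\Gamma(\nu)-B/N$, which is at least $\rho$ by (6).

Every history is at most $(1-1/N)^{-N}\le4$ times as likely under $\nu$ as under $q$. Lemma 4 therefore bounds the error under $\nu$ by $\delta$. The last assertion of the theorem follows because $SB^3\sqrt N=o(N)$. ∎

## C Proofs of the corollaries

*Proof of Corollary 1.* Round rewards by $\psi_s(y)=\min(\lfloor sy\rfloor,s-1)/s$, and write $\psi_s\lambda$ for the rounded version of an instance $\lambda$. For an instance $q$ on these $s$ points, set $a_s(q)=z$ if every $\lambda$ with $\psi_s\lambda=q$ has $a(\lambda)=z$. Otherwise let $a_s(q)$ be a new symbol. Run **PLE** for $a_s$ with $s=\lceil N^{1/3}\rceil$, $\varepsilon=N^{-1/3}$ and $\delta=1/T$.

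Given $\nu$, choose $c>T^*(\nu)$ with $\liminf N/\ln T>4c$. Let $\mathcal A=\{\lambda:a(\lambda)\ne a(\nu)\}$, which is weakly compact. Choose $w$ with $D_w(\nu,\lambda)>1/c$ for all $\lambda\in\mathcal A$.

Suppose that for infinitely many $s$ some $\lambda^s\in\mathcal A$ has $D_w(\psi_s\nu,\psi_s\lambda^s)\le1/c$. Along a subsequence $\lambda^s\to\lambda\in\mathcal A$, and then $\psi_s\lambda^s\to\lambda$ and $\psi_s\nu\to\nu$ weakly. Joint weak lower semicontinuity of the divergence gives $D_w(\nu,\lambda)\le1/c$, a contradiction.

So for large $s$, every $q$ with $D_w(\psi_s\nu,q)\le1/c$ has $a_s(q)=a(\nu)$. The rounded instance therefore has decision $a(\nu)$ and characteristic time at most $c$. Since $SB^3/\varepsilon=o(N)$, Theorem 2 applies for large $T$. ∎

*Proof of Corollary 2.* Run the soft deadline algorithm for at most $\lfloor N/5\rfloor$ periods. If it has not committed, run **PLE** afresh for the remaining periods, tuned as in the last sentence of Theorem 2.

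Apply Result 1 to the stopping time $\min(\tau,\lfloor t\ln T\rfloor)$ and the event $\{\tau\le t\ln T,\ J=a(\nu)\}$. This event has probability $1-o(1)$ under $\nu$, and at most $1/T$ under every instance with a different decision. Hence $T^*(\nu)\le t$.

By Theorem 2, the second stage errs with probability at most $1/T$ for large $T$. All costs are nonnegative, so the additional total regret is at most $N\,\mathbb P_\nu(\tau>\lfloor N/5\rfloor)+1=o(\ln T)$. ∎

## D Proof of Theorem 4

Let arm $1$ be the best arm. Put $c_i(m)=m\,d(x_i(m),\theta_i)$ and $C_i=\max_{1\le m\le T}c_i(m)$, and define
$$\mathcal E=\Big\{\sum_iC_i<L\Big\}.$$
On $\mathcal E$ we have $u_1(m)\ge\theta_1$ for all $1\le m\le T$.

**Step 1: the probability of $\mathcal E$.** We use a peeling argument as in [11]. Let $b_k=(1+1/L)^k$ for $k\ge0$. At most $1+(L+1)\ln T\le2L\ln T$ of these numbers are at most $T$. Put
$$Y_{ik}=b_k\sup_{m\ge b_k}d(x_i(m),\theta_i).$$
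The maximal form of the Chernoff bound gives $\mathbb P(Y_{ik}>y)\le2e^{-y}$. Hence $\mathbb Ee^{(1-1/L)Y_{ik}}\le2L$.

If $b_k\le m<b_{k+1}$, then $c_i(m)\le(1+1/L)Y_{ik}$. So outside $\mathcal E$, some choice of $k_1,\dots,k_K$ with all $b_{k_i}\le T$ has $\sum_iY_{ik_i}\ge L-1$. Independence of the arms, Markov's inequality and a union bound give
$$\mathbb P(\mathcal E^c)\le(2L\ln T)^K(2L)^Ke^{-(L-1)^2/L}\le(4L^2\ln T)^Ke^{2-L}.$$

**Step 2: reversing the divergences.** Fix $t>T^*(\theta)$. Setting the means of arms $1$ and $j$ to a common value $y$ changes the decision. So there are $n_i\ge0$ with $\sum_in_i=t$ and
$$n_1d(\theta_1,y)+n_jd(\theta_j,y)\ge1\qquad\text{for all }j\ne1,\ y\in[0,1].$$
Taking $y=\theta_1$ and $y=\theta_j$ shows that every $n_i$ is positive. Lemma 2 gives, for all $x\in[0,1]$,
$$n_1d(x,\theta_j)+n_jd(x,\theta_1)\ge1.\tag{7}$$
Lemma 1(b), with $\alpha=n_1/(n_1+n_j)$, gives
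$$(n_1+n_j)\big(d(x,\theta_1)+d(x,\theta_j)\big)\ge2.\tag{8}$$

In Steps 3 to 5 we assume that $\mathcal E$ holds and that an arm $b\ne1$ is selected at a time $N$ with $K\le N\le T$.

**Step 3: arms $j\notin\{1,b\}$.** We claim that
$$T_j(N)\le1+n_jL+n_1C_j.\tag{9}$$
Let $m=T_j(N)-1$. The case $m=0$ is trivial. Otherwise, at the last pull of $j$ its index was at least that of arm $1$, so $u_j(m)\ge\theta_1$. With $x=\min(x_j(m),\theta_1)$ we then have
$$m\,d(x,\theta_1)\le L,\qquad m\,d(x,\theta_j)\le C_j .$$
Multiplying (7) by $m$ proves (9).

**Step 4: arms $1$ and $b$.** We claim that
$$T_1(N)+T_b(N)\le2+(n_1+n_b)(C_1+C_b).\tag{10}$$
Let $m=T_b(N)-1$. The left side is at most $2m+2$, so we may assume $m\ge1$. By (8), it suffices to find $x$ with
$$m\big(d(x,\theta_1)+d(x,\theta_b)\big)\le C_1+C_b.\tag{11}$$
If $x_b(m)\ge\theta_1$, take $x=\theta_1$. Otherwise take $x=x_b(m)<\theta_1$. It then remains to show that $m\,d(x,\theta_1)\le C_1$.

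Let $m'$ be the count of arm $1$ just before the last pull of $b$. The selection rule gives $1\le m'\le m$. Put $x'=x_1(m')$ and $u=u_1(m')$. Since $b$ was pulled, $\theta_1\le u\le u_b(m)$, and so
$$m\,d(x,u)\le L .$$
As $x<1$, this forces $u<1$, and hence $m'd(x',u)=L$. It follows that $d(x',u)\ge d(x,u)$. Both $x$ and $x'$ are at most $u$, so $x'\le x$.

For $z<\theta_1$ we have the identity
$$\frac{d(z,u)}{d(z,\theta_1)}=1+\frac{d(\theta_1,u)}{d(z,\theta_1)}+\frac{\theta_1-z}{d(z,\theta_1)}\ln\frac{u(1-\theta_1)}{\theta_1(1-u)} .$$
The function $d(\cdot,\theta_1)$ is convex, decreases on $[0,\theta_1]$, and vanishes at $\theta_1$. So every term on the right is nondecreasing in $z$. Therefore
$$C_1\ge c_1(m')=L\,\frac{d(x',\theta_1)}{d(x',u)}\ge L\,\frac{d(x,\theta_1)}{d(x,u)}\ge m\,d(x,\theta_1).$$
This proves (11), and hence (10).

**Step 5: adding up.** By (9), (10) and the definition of $\mathcal E$,
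$$N\le K+L\sum_{j\notin\{1,b\}}n_j+(n_1+n_b)\sum_iC_i\le K+Lt .$$
Letting $t\downarrow T^*(\theta)$ gives $N\le K+T^*(\theta)L$. So on $\mathcal E$ the best arm is selected at every later time up to $T$.

**Step 6: regret.** For the stated $L$, Step 1 gives $T\,\mathbb P(\mathcal E^c)=O(1/\ln T)$. On $\mathcal E$ the commitment is correct, and an arm $j\ne1$ is pulled at most $1+\#\{m\ge1:u_j(m)\ge\theta_1\}$ times.

Fix $0<\xi<\Delta_j$. If $m>L/d(\theta_j+\xi,\theta_1)$ and $u_j(m)\ge\theta_1$, then $x_j(m)>\theta_j+\xi$. This has probability at most $e^{-2m\xi^2}$. Hence
$$\mathbb E\big[T_j(N)\mathbf 1_{\mathcal E}\big]\le1+\frac L{d(\theta_j+\xi,\theta_1)}+\frac1{2\xi^2}.$$
Multiply by $\Delta_j$, sum over $j$, and take $\xi=L^{-1/3}$. ∎

## E Proofs of Theorems 1 and 3

Both proofs use a standard change of measure.

**Lemma 5.** *Let $\theta^0\in(0,1)^K$, let $\mathcal F\subset(0,1)^K$ be finite, and let $r>0$. Suppose that for every distribution $w$ on arms and every decision $z$, some $\theta\in\mathcal F$ has $a(\theta)\ne z$ and $\sum_iw_id(\theta_i^0,\theta_i)\le r$. Then every algorithm with $N\ge1$ pulls errs with probability at least $e^{-rN-C\sqrt N}$ on some $\theta\in\mathcal F$, where $C$ depends only on $\theta^0$ and $\mathcal F$.*

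*Proof.* The events
$$E_\theta=\Big\{J\ne a(\theta),\ \sum_iT_i(N)d(\theta^0_i,\theta_i)\le rN\Big\},\qquad\theta\in\mathcal F,$$
cover the sample space. One of them has probability at least $1/|\mathcal F|$ under $\theta^0$. Fix that $\theta$, and let $\Lambda$ be the log-likelihood ratio of $\theta^0$ to $\theta$.

Under $\theta^0$, the difference $\Lambda-\sum_iT_i(N)d(\theta^0_i,\theta_i)$ is a sum of $N$ bounded martingale differences. By Chebyshev's inequality, it exceeds $C'\sqrt N$ with probability at most $1/(2|\mathcal F|)$ for a suitable $C'$. Hence
$$\mathbb P_\theta(E_\theta)=\mathbb E_{\theta^0}\big[e^{-\Lambda}\mathbf 1_{E_\theta}\big]\ge\frac{e^{-rN-C'\sqrt N}}{2|\mathcal F|}.\qquad∎$$

An algorithm that commits early can be padded with unused pulls. For each theorem it therefore suffices to construct $\mathcal F$ with $T^*\le c$ on $\mathcal F$ and $\kappa rc<1$. Any $\beta\in(\kappa rc,1)$ then works.

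*Proof of Theorem 3.* Let $\theta^0=(\frac12,\frac12,\frac14,\dots,\frac14)$, and let $\mathcal F$ consist of the two instances $(\frac12\pm\xi,\frac12\mp\xi,\frac14,\dots,\frac14)$. The hypothesis of Lemma 5 holds with $r=d(\frac12,\frac12+\xi)$.

Give weight $1/(2d(\frac12+\xi,\frac12))$ to each of the first two arms, and weight $32$ to every other arm. Take $\xi$ small enough that all weights are at least $32$. An alternative that ties or reverses the first two arms has weighted divergence at least $1$. In any other alternative, another arm reaches the best one, so some mean moves by at least $1/8$. Pinsker's inequality again gives weighted divergence at least $1$.

Thus $T^*\le c:=1/d(\frac12+\xi,\frac12)+32K$ on $\mathcal F$, and $rc\to1$ as $\xi\to0$. ∎

*Proof of Theorem 1.* We first build a directed graph on 24 vertices, divided into groups $W_0,W_1,W_2$ of size eight. In $W_g$, four vertices carry each of the two labels in $\{0,1,2\}\setminus\{g\}$. Any two vertices with different labels are joined by an edge.

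We orient the edges so that each vertex has at most three out-neighbors in each group. The edges between two blocks of four split into four perfect matchings, which we orient as follows.

- Within a group, orient two matchings in each direction.
- For distinct groups $g,g'$, let $A\subset W_g$ be the block labeled $g'$, and let $A'\subset W_{g'}$ be the block labeled $g$. The remaining blocks $U\subset W_g$ and $U'\subset W_{g'}$ share a label and are not joined. Orient two matchings each way between $A$ and $A'$. Orient three from $U$ to $A'$ and one back. Orient three from $U'$ to $A$ and one back.

Every vertex then has two out-neighbors in its own group and three in each other group. So for each vertex $h$ we can choose a set $\mathcal T(h)$ of at most three triples in $W_0\times W_1\times W_2$ that together contain all out-neighbors of $h$, and none of which contains $h$.

Fix an integer $n$ and $v\in(\frac12,\frac34)$. The arms are the pairs $(\sigma,k)$, where $\sigma\in W_0\times W_1\times W_2$ and $1\le k\le n$. Define
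$$H(h,k)=\{(\sigma,k):h\in\sigma\},\qquad Z(h)=\mathcal T(h)\times\{1,\dots,n\}.$$
These two sets are disjoint, with $|H(h,k)|=64$ and $|Z(h)|\le3n$. The *box* of $(h,k)$ is the set of instances whose means are above $v$ on $H(h,k)$ and below $v$ on $Z(h)$.

If $h\to h'$ is an edge, then $Z(h)$ meets $H(h',k')$ for every $k'$. So boxes with different labels are disjoint. Let $a(\theta)$ be the label of any box containing $\theta$, and let it be $0$ if there is none.

Let $\theta^0$ have all means $1/2$. Let $\theta^{h,k}$ equal $3/4$ on $H(h,k)$ and $1/2$ elsewhere, and let $\mathcal F$ consist of these instances. Each $\theta^{h,k}$ lies in the box of $(h,k)$, and every instance with a different decision lies outside that box. Giving weight $1/d(\frac34,v)$ to each arm of $H(h,k)$ and weight $1/d(\frac12,v)$ to each arm of $Z(h)$ shows that
$$T^*(\theta^{h,k})\le c:=\frac{64}{d(\frac34,v)}+\frac{3n}{d(\frac12,v)} .$$

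Finally, fix a decision $z$ and a distribution $w$ on arms. The $8n$ sets $H(h,k)$ with $h\in W_z$ are pairwise disjoint, so one of them has $w$-mass at most $1/(8n)$. No vertex of $W_z$ has label $z$. The hypothesis of Lemma 5 therefore holds with $r=d(\frac12,\frac34)/(8n)$. Letting $n\to\infty$ and then $v\uparrow\frac34$ gives $rc\to3/8$. ∎
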